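\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Regret Analysis of Distributed Dual Averaging\\ on Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the regret bound of Hosseini, Chapman, and Mesbahi for
online dual averaging over switching networks. As printed, that bound is false
for two independent reasons: the local costs must be weighted as the network
weights them, and two network parameters that are added must be multiplied. We
give a short, self-contained proof of the corrected theorem, for the same
algorithm and with no added hypothesis. The proof applies the be-the-leader
inequality at each agent. It uses no averaged trajectory, no centralized regret
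bound, and no limit of matrix products. For doubly stochastic weights it yields
the printed inequality on every fixed topology and on a wide range of switching
ones. Two examples show that neither correction can be omitted.
\end{abstract}

\section{Introduction}

Networks of sensors and other autonomous agents often have to act before the
cost of acting is known, with each agent observing only its own share of that
cost. A standard tool for such problems is Nesterov's dual averaging
\cite{Nesterov}, which Duchi \textit{et al.} \cite{Duchi} adapted to networks.
Hosseini \textit{et al.} carried the method to the online setting \cite{HCM13}
and then to switching directed graphs with row stochastic weights \cite{HCM}.
Later developments include push-sum \cite{Lee} and accelerated \cite{Wan}
variants; see \cite{Yuan} for a recent account.

The main result of \cite{HCM}, its Theorem 6, asserts that the regret of each of
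the $n$ agents satisfies\footnote{All references to \cite{HCM} are to the arXiv
text of December 2014. We have not examined the later journal version.}
\begin{equation}
R_T(x^*,x_i)\le\left(\frac{R^2}{k}+kL^2\left(\frac{6n}{1-\gamma}
+6n\delta\nu+1\right)\right)\sqrt T. \label{eq:printed}
\end{equation}
Here the network contracts disagreement by a factor $\gamma$ every $\delta\nu$
steps; the other symbols are defined below. The argument follows \cite{Duchi}.
It averages the dual variables, projects the average to obtain a virtual
trajectory, and invokes the centralized regret bound for that trajectory. It
then compares each agent with the trajectory through the convergence of matrix
products. The shortest related proof we know, given by Hsieh \textit{et al.}
\cite{Hsieh} for a variant in which sub-gradients are forwarded rather than
averaged, also rests on a virtual trajectory and the centralized bound.

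We note that \eqref{eq:printed} cannot be proved in the generality claimed. Row
stochastic weights are known to steer sub-gradient methods toward a
\emph{weighted} sum of the costs \cite{Xi,Li}, and the known remedies change the
algorithm \cite{Mai,Liang}. The same bias makes the left side of
\eqref{eq:printed} grow linearly in $T$. We also show that the constant in
\eqref{eq:printed} can fail when the weights are symmetric.

This paper makes three contributions. First, for the algorithm of \cite{HCM} we
prove
\begin{equation}
R^{\pi}_T(x^*,x_i)\le\left(\frac{R^2}{k}+kL^2\left(\frac{8\delta\nu}{1-\gamma}
+8\delta\nu\right)\right)\sqrt T, \label{eq:main}
\end{equation}
where $R^\pi_T$ is the regret under the weights induced by the network. It
equals $R_T$ when the communication matrices are doubly stochastic. The constant
has no factor $n$, and the common stationary vector required in \cite{HCM} is
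not needed. Second, we deduce the printed constant whenever $\delta=1$, and more
generally unless $\delta\nu$ and $1/(1-\gamma)$ are both at least of order $n$.
Third, we give a counterexample for each of the two differences between
\eqref{eq:printed} and \eqref{eq:main}.

The simplification comes from one observation. The optimal value of an agent's
projection problem is concave in its dual variable, so after mixing it is at
least the mixture of the neighbors' values. The resulting inequality replaces
both the virtual trajectory and the centralized bound. Agents are then compared
only with one another, and this is exactly what the ergodic coefficient
measures. The ingredients are classical. The optimal value is Nesterov's
potential \cite{Nesterov}, and for one agent the inequality is the be-the-leader
step of Kalai and Vempala \cite{Kalai}. Convexity under mixing is a standard
device for primal methods \cite{NOP}, and Touri and Nedi\'c \cite{Touri} combine
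it with time-varying weights. We have not seen these ingredients used to remove
the virtual trajectory from the analysis of dual averaging.

The rest of the paper is arranged as follows. Notation, the problem, and the
algorithm are given in \S\ref{sec:back}--\S\ref{sec:alg}. Disagreement is
bounded in \S\ref{sec:conv}, and the regret bound is proved in
\S\ref{sec:online}. The counterexamples appear in \S\ref{sec:ex}, and
\S\ref{sec:concl} concludes. The Appendix proves the two standard facts that we
use.

\section{Background and Preliminaries}\label{sec:back}

We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $\mathbf 1$ for the all-ones
vector. A norm $\|\cdot\|$ on $\mathbb R^d$ is fixed, with dual norm
$\|\cdot\|_*$. A row stochastic matrix $Q$ has ergodic coefficient
\begin{equation}
\tau(Q)=1-\min_{i,j}\sum_{l}\min\{Q_{il},Q_{jl}\}
=\frac12\max_{i,j}\sum_l|Q_{il}-Q_{jl}|. \label{eq:tau}
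\end{equation}
The two expressions agree because $|a-b|=a+b-2\min\{a,b\}$. The matrix is
\emph{scrambling} if $\tau(Q)<1$.

\subsection{Graphs}

Communication at time $t\ge0$ is described by a row stochastic $n\times n$
matrix $P^t$. Its graph $\mathcal G^t$ has an edge from $j$ to $i$ when
$P^t_{ij}>0$. We set $P^{(t,s)}=P^tP^{t-1}\cdots P^s$, with $P^{(t,t+1)}=I$.

In \cite{HCM}, the diagonals are positive and time is divided into intervals of
length $\delta$, over each of which the union of the graphs is strongly
connected. The integer $\nu\ge1$ is such that products over $\nu$ consecutive
intervals are scrambling. The number $\gamma<1$ is the largest ergodic
coefficient of a scrambling product over consecutive intervals, taken over all
lengths and realizations \cite[(23)]{HCM}. In particular,
\begin{equation}
\tau\big(P^{((p+1)\delta\nu-1,\;p\delta\nu)}\big)\le\gamma<1
\qquad\text{for } p=0,1,2,\dots \label{eq:block}
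\end{equation}
This is the only property of the network used to prove \eqref{eq:main}.

\subsection{Regret}

Let $f_{t,j}$ be the cost of agent $j$ at time $t$, and let $x_i(t)$ be the
decision of agent $i$. For probability vectors $\pi(t)\in\mathbb R^n$, the
weighted regret of agent $i$ against a fixed point $x^*$ is
\[
R_T^\pi(x^*,x_i)=\sum_{t=1}^T\sum_{j=1}^n\pi_j(t)
\big(f_{t,j}(x_i(t))-f_{t,j}(x^*)\big).
\]
The regret $R_T$ in \eqref{eq:printed} is the case $\pi(t)=\mathbf 1/n$.

\section{Problem Statement}

Decisions lie in a closed convex set $\chi\subseteq\mathbb R^d$ containing the
origin. After choosing $x_j(t)\in\chi$, agent $j$ observes a sub-gradient
$g_j(t)\in\partial f_{t,j}(x_j(t))$. As in \cite{HCM}, the costs are convex and
$L$-Lipschitz, and $\|g_j(t)\|_*\le L$. The goal is to bound $R^\pi_T$ for
\emph{weighting factors} of the network, that is, for probability vectors with
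\begin{equation}
\pi_l(t-1)=\sum_j\pi_j(t)P^t_{jl}\qquad\text{for all } l\in[n],\ t\in[T].
\label{eq:pi}
\end{equation}
These are Kolmogorov's absolute probability sequences; see \cite{Seneta}. They
always exist, since one may choose $\pi(T)$ freely and recurse backward. The
analysis in \cite[(16)]{HCM} presumes a constant solution, which a time-varying
network need not have. If every $P^t$ is doubly stochastic, then
$\pi(t)=\mathbf 1/n$ is a solution.

\section{Weighted Dual Averaging}\label{sec:alg}

Let $\psi:\chi\to\mathbb R$ be lower semicontinuous and $1$-strongly convex with
respect to $\|\cdot\|$, with $\psi\ge0$ and $\psi(0)=0$. For $\alpha>0$ put
\[
\Pi(y,\alpha)=\arg\min_{x\in\chi}\Big\{\ip{y}{x}+\frac{\psi(x)}{\alpha}\Big\}.
\]
The algorithm of \cite{HCM} starts from $y_j(1)=x_j(1)=0$ and
iterates\footnote{The pseudocode in \cite{HCM} has the indices of $P^t$
transposed. We follow the convention of its analysis, \cite[(18) and Lemma
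10]{HCM}. The matrices in Proposition \ref{prop:const} are symmetric, so that
counterexample applies under either convention.}
\begin{equation}
y_j(t+1)=\sum_lP^t_{jl}\,y_l(t)+g_j(t),\qquad
x_j(t+1)=\Pi\big(y_j(t+1),\alpha(t)\big), \label{eq:alg}
\end{equation}
where $\alpha(t)=k/\sqrt t$ and $k>0$. We set $\alpha(0)=k$. Then
$x_j(t)=\Pi(y_j(t),\alpha(t-1))$ for all $t\ge1$, and
$\sum_{t=1}^T\alpha(t-1)\le2k\sqrt T$. The arguments below apply to each run
separately. The matrices may therefore depend on the observed costs, as they do
under the adaptive weight selection of \cite{HCM}.

\section{Convergence Analysis}\label{sec:conv}

The network enters the regret bound through the single quantity
\[
S=\sup_{t\ge1}\ \sum_{s=1}^{t-1}\tau\big(P^{(t-1,s+1)}\big).
\]

\begin{lem}\label{lem:net}
The iterates \eqref{eq:alg} satisfy $\|y_i(t)-y_j(t)\|_*\le2LS$ for all $i,j,t$.
Under \eqref{eq:block}, $S\le\frac{\delta\nu}{1-\gamma}+\delta\nu-1$.
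\end{lem}

\begin{IEEEproof}
By \eqref{eq:alg}, $y_i(t)=\sum_{s=1}^{t-1}\sum_lP^{(t-1,s+1)}_{il}g_l(s)$.
Subtracting the same formula for $j$ and using \eqref{eq:tau} gives the first
claim.

For the second, let $B=\delta\nu$. The products in the sum defining $S$ have
$m=0,1,2,\dots$ factors. The $B-1$ terms with $m<B-1$ are each at most $1$. A
product of $m=B-1+r$ factors, $r\ge0$, contains at least $\lfloor r/B\rfloor$ of
the blocks in \eqref{eq:block}. Since $\tau$ is submultiplicative (Lemma
\ref{lem:tau}),
$S\le B-1+\sum_{r\ge0}\gamma^{\lfloor r/B\rfloor}=B-1+B/(1-\gamma)$.
\end{IEEEproof}

\section{Online Distributed Optimization}\label{sec:online}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\pi$ satisfy \eqref{eq:pi}, and let $x^*\in\chi$ have $\psi(x^*)\le R^2$.
Then every agent $i$ running \eqref{eq:alg} has
\begin{equation}
R^\pi_T(x^*,x_i)\le\Big(\frac{R^2}{k}+kL^2(8S+2)\Big)\sqrt T. \label{eq:S}
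\end{equation}
In particular, \eqref{eq:block} implies \eqref{eq:main}.
\end{thm}

\begin{IEEEproof}
Give agent $j$ the potential
\[
V_j(t)=\min_{x\in\chi}\Big\{\ip{y_j(t)}{x-x^*}+\frac{\psi(x)}{\alpha(t-1)}\Big\}.
\]
Then $V_j(1)=0$, and the choice $x=x^*$ shows that $V_j(T+1)\le R^2\sqrt T/k$.

Fix $t$ and $j$, write $\alpha=\alpha(t-1)$, and let $u=\Pi(y_j(t+1),\alpha)$.
Since $\psi\ge0$ and $\alpha(t)\le\alpha$, replacing $\alpha(t)$ by $\alpha$
cannot increase the minimum that defines $V_j(t+1)$. Hence
\begin{align}
V_j(t+1)&\ge\ip{y_j(t+1)}{u-x^*}+\frac{\psi(u)}{\alpha}\nonumber\\
&=\sum_lP^t_{jl}\Big(\ip{y_l(t)}{u-x^*}+\frac{\psi(u)}{\alpha}\Big)
+\ip{g_j(t)}{u-x^*}\nonumber\\
&\ge\sum_lP^t_{jl}V_l(t)+\ip{g_j(t)}{u-x^*}. \label{eq:btl}
\end{align}

By Lemma \ref{lem:net}, every $y_l(t)$ is within $2LS$ of $y_j(t)$. By
\eqref{eq:alg}, $y_j(t+1)$ is then within $2LS+L$ of $y_j(t)$. The map
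$\Pi(\cdot,\alpha)$ is $\alpha$-Lipschitz (Lemma \ref{lem:lip}), so
$\|x_i(t)-x_j(t)\|\le2LS\alpha$ and $\|x_j(t)-u\|\le(2S+1)L\alpha$. Lipschitz
continuity and convexity of $f_{t,j}$, followed by \eqref{eq:btl}, give
\begin{align*}
f_{t,j}(x_i(t))-f_{t,j}(x^*)
&\le L\|x_i(t)-x_j(t)\|+\ip{g_j(t)}{x_j(t)-u}+\ip{g_j(t)}{u-x^*}\\
&\le(4S+1)L^2\alpha(t-1)+V_j(t+1)-\sum_lP^t_{jl}V_l(t).
\end{align*}

Multiply by $\pi_j(t)$ and sum over $j$ and $t$. By \eqref{eq:pi}, the
potentials telescope to $\sum_j\pi_j(T)V_j(T+1)\le R^2\sqrt T/k$. The step sizes
sum to at most $2k\sqrt T$, which proves \eqref{eq:S}. The bound on $S$ in Lemma
\ref{lem:net} then gives \eqref{eq:main}.
\end{IEEEproof}

For time-invariant costs, division by $T$ gives the corrected form of the
offline rate in \cite[Theorem 4]{HCM}. Since $8\le6n$, the constant in
\eqref{eq:main} is never worse than the printed one with $6n/(1-\gamma)$
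replaced by $6n\delta\nu/(1-\gamma)$. The next result lists cases in which no
replacement is needed.

\begin{cor}\label{cor:printed}
Let the network and $\delta,\nu,\gamma$ be as in \S\ref{sec:back}. Then
$R^\pi_T(x^*,x_i)$ is at most the right side of \eqref{eq:printed} in each of
the following cases:
\begin{enumerate}
\item[(a)] $\delta=1$, which covers every fixed topology and every sequence of
strongly connected graphs;
\item[(b)] $\min\{\delta\nu,\ 1+1/(1-\gamma)\}\le3n/4$;
\item[(c)] $\gamma$ is a rate per step, meaning that $\tau\le\gamma^{m-\delta\nu}$
for all products of $m\ge\delta\nu$ consecutive matrices.
\end{enumerate}
If in addition the matrices are doubly stochastic, \eqref{eq:printed} holds
exactly as printed.
\end{cor}

\begin{IEEEproof}
(a) Multiplying a nonzero non-negative row vector by $P^t$ enlarges its support
unless the support is already $[n]$, because the diagonal is positive and
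$\mathcal G^t$ is strongly connected. Each row of a product of
$\lfloor n/2\rfloor$ matrices thus has more than $n/2$ positive entries, so the
product is scrambling. By the definition of $\gamma$, \eqref{eq:block} holds
with $\lfloor n/2\rfloor$ in place of $\nu$. The coefficient of $kL^2$ in
\eqref{eq:main} is then at most $4n/(1-\gamma)+4n$.

(b) That coefficient is $8\delta\nu(1+1/(1-\gamma))$. It is at most
$6n+6n/(1-\gamma)$ if the first term attains the minimum, and at most
$6n\delta\nu$ if the second does.

(c) Here $S\le\delta\nu+1/(1-\gamma)$, so
$8S+2\le6n(\delta\nu+1/(1-\gamma))$. Apply \eqref{eq:S}.
\end{IEEEproof}

\section{Counterexamples}\label{sec:ex}

In this section $\chi=[-1,1]$ and $\psi(x)=x^2/2$, so $\Pi(y,\alpha)$ is the
point of $[-1,1]$ nearest to $-\alpha y$. The costs are time-invariant, so both
examples also contradict \cite[Theorem 4]{HCM}. Adding a constant makes the
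costs positive on $\chi$, as \cite{HCM} requires, without changing the iterates
or the regret.

\subsection{Weighting Factors}

The centralized bound \cite[Lemma 9]{HCM} concerns the weighted sub-gradient
$\sum_j\pi_jg_j(t)$, but it is applied to the unweighted mean in
\cite[(36)]{HCM}. This step cannot be repaired for any nonuniform $\pi$.

\begin{prop}\label{prop:bias}
Suppose that \eqref{eq:block} holds and that the matrices $P^t$ have a common
stationary probability vector $\pi\ne\mathbf 1/n$. Then there are $1$-Lipschitz
linear costs for which $R_T(x^*,x_i)/T$ has a positive limit, for every agent
$i$ and every $k>0$.
\end{prop}

\begin{IEEEproof}
Relabel the agents so that $\pi_1>1/n$, and fix $\theta\in(1/n,\pi_1)$. Let
$f_{t,1}(x)=(1-\theta)x$ and $f_{t,j}(x)=-\theta x$ for $j\ne1$. By
\eqref{eq:alg}, $\sum_j\pi_jy_j(t)=(t-1)(\pi_1-\theta)$, and by Lemma
\ref{lem:net} each $y_i(t)$ is within $2S$ of this number. Thus
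$\alpha(t-1)y_i(t)\to\infty$, and $x_i(t)=-1$ for all large $t$. The mean cost,
however, is $(1/n-\theta)x$, which is minimized at $x^*=1$. Hence
$R_T(x^*,x_i)/T\to2(\theta-1/n)>0$.
\end{IEEEproof}

An example is the path on three nodes, with each agent weighting itself and its
neighbors equally. Here $\pi=(2,3,2)/7$, $\delta=\nu=1$, and $\gamma=1/2$. The
adaptive rule of \cite{HCM} does not help. Add time-dependent constants to the
costs so that all the incurred losses $f_{t,j}(x_j(t))$ equal $3$. The rule then
keeps the equal weights, and the run is unchanged.

If the agents know a common stationary vector $\pi>0$, they can remove the bias
by the rescaling used in \cite{Mai}. Theorem \ref{thm:main}, applied to the
costs $f_{t,j}/(n\pi_j)$, bounds $R_T$ for the rescaled algorithm, with
$L/(n\min_j\pi_j)$ in place of $L$.

\subsection{Switching Topologies}

The estimate \cite[(22)]{HCM} gains one factor of $\gamma$ every $\delta\nu$
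steps, but \cite[(26)]{HCM} sums it as though a factor were gained at every
step. That is the extra assumption in Corollary \ref{cor:printed}(c). Without
it, the product $\delta\nu/(1-\gamma)$ is unavoidable.

\begin{prop}\label{prop:const}
Let $n$ be even, $\delta\ge1$ an integer, and $\gamma\in(0,1)$. There are
symmetric stochastic matrices with parameters $\delta$, $\gamma$, and $\nu=1$,
and costs with $L=3$ and $\psi(x^*)=0$, such that for every agent $i$
\[
\liminf_{T\to\infty}\frac{R_T(x^*,x_i)}{\sqrt T}\ge\frac{2k\gamma\delta}{1-\gamma}.
\]
In particular, \eqref{eq:printed} fails when $\delta=1/(1-\gamma)=60n$.
\end{prop}

\begin{IEEEproof}
Let $P^t=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^{\top}/n$ when $\delta$ divides
$t$, and $P^t=I$ otherwise. A product over $p$ intervals has ergodic coefficient
$\gamma^p$, so the parameters are as stated. Let $\sigma_j=1$ for half of the
agents and $\sigma_j=-1$ for the rest, and put $f_{t,j}(x)=|x|+2\sigma_jx$. The
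mean cost is $|x|$, so $x^*=0$.

If $y_j(t)=\sigma_jz(t)$ with $z(t)\ge0$, then
$x_j(t)=-\sigma_j\min\{1,\alpha(t-1)z(t)\}$, and $g_j(t)=\sigma_j$ is a
sub-gradient there. With this choice the form of $y_j(t)$ persists from $z(1)=0$.
Indeed, $z(t+1)=\gamma z(t)+1$ when $\delta$ divides $t$, and $z(t+1)=z(t)+1$
otherwise. The values $z_p=z(p\delta+1)$ satisfy
\[
z_{p+1}=\gamma(z_p+\delta-1)+1\ge\gamma(z_p+\delta),
\]
and $z(t)\ge z_p$ for $p\delta<t\le(p+1)\delta$. Therefore
$\liminf_t z(t)\ge\gamma\delta/(1-\gamma)$. The lower bound follows from
$R_T(x^*,x_i)=\sum_{t=1}^T\min\{1,\alpha(t-1)z(t)\}$.

For $\delta=1/(1-\gamma)=N=60n$, the lower bound is $k(2N^2-2N)$. The
coefficient of $\sqrt T$ in \eqref{eq:printed}, with $R=0$, is
$9k(12nN+1)=k(1.8N^2+9)$. This is smaller, since $N\ge120$.
\end{IEEEproof}

For $\gamma\ge1/2$ this family attains \eqref{eq:main} up to an absolute
constant. It also shows that the threshold in Corollary \ref{cor:printed}(b) has
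the right order in $n$.

\section{Conclusion}\label{sec:concl}

The regret of distributed dual averaging can be bounded by one potential
inequality per agent and a pairwise estimate of disagreement. The weighting
factors appear only in the final summation, which explains which objective the
algorithm minimizes and why no common stationary vector is needed. The outcome
is the regret theorem of \cite{HCM} with two necessary corrections, together
with its printed form for doubly stochastic weights in the cases of Corollary
\ref{cor:printed}.

\section{Appendix}

Both lemmas below are standard, see \cite{Nesterov,Duchi} for the first and
\cite{Seneta} for the second. We prove them so that the argument depends on no
outside result.

\begin{lem}\label{lem:lip}
For all $y,y'\in\mathbb R^d$ and $\alpha>0$,
$\|\Pi(y,\alpha)-\Pi(y',\alpha)\|\le\alpha\|y-y'\|_*$.
\end{lem}

\begin{IEEEproof}
Let $x=\Pi(y,\alpha)$ and $x'=\Pi(y',\alpha)$. Since $x$ minimizes a
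$(1/\alpha)$-strongly convex function,
\[
\ip{y}{x'-x}+\frac{\psi(x')-\psi(x)}{\alpha}\ge\frac{\|x-x'\|^2}{2\alpha}.
\]
Adding the same inequality with the roles exchanged gives
$\|x-x'\|^2\le\alpha\ip{y-y'}{x'-x}\le\alpha\|y-y'\|_*\|x-x'\|$.
\end{IEEEproof}

\begin{lem}\label{lem:tau}
Row stochastic matrices $Q$ and $M$ satisfy $\tau(QM)\le\tau(Q)\tau(M)$.
\end{lem}

\begin{IEEEproof}
Split the difference of two rows of $Q$ into its positive and negative parts. By
\eqref{eq:tau}, it equals $c(a-b)$ with probability vectors $a,b$ and
$0\le c\le\tau(Q)$. The corresponding rows of $QM$ differ by
$c\sum_{p,q}a_pb_q(M_p-M_q)$, where $M_p$ is row $p$ of $M$. This vector has
$\ell_1$-norm at most $2c\,\tau(M)$.
\end{IEEEproof}

\end{document}
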